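# Exact Matching of Arbitrary Graphs in Multi-Agent Networks with Almost Linear Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies exact graph matching over a connected network of $n$ agents, each of which holds one column of each of two $n\times n$ adjacency matrices with polynomially bounded integer weights. We give a randomized algorithm by which, with high probability, every agent learns the entire set of isomorphisms between the two graphs after $n^{1+o(1)}$ bits have crossed each link. The graphs may be symmetric, and need not be isomorphic. The exponent $1$ is optimal, whereas the best previous exponent was $3/2$. The algorithm uses only $n^{o(1)}$ batches of linear measurements, so it also solves graph isomorphism on edge streams with $n^{o(1)}$ passes and $n^{1+o(1)}$ stored bits. The results concern communication and storage; local computation is unrestricted.

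## I. Introduction

Exact graph matching asks for the vertex permutations that carry one graph onto another. Tran, Sun, Anderson and Ahn [1] posed this problem for a network in which agent $i$ knows only the $i$th columns of the two adjacency matrices. Starting from the convex relaxation of Aflalo, Bronstein and Kimmel [2], they constructed a primal-dual flow that converges to the matching when the graphs are isomorphic and *friendly*, a spectral condition that excludes all symmetries. In their algorithm, neighbors repeatedly exchange $n\times n$ matrices. They left open how to treat symmetric graphs, how to bound the time needed, and how to recognize that the matching has been found. Behind these questions is a basic one: how much must the agents communicate, compared with collecting all $n^2$ entries in one place?

Levi and Medina [3] showed that $O(n)$ rounds of $O(\log n)$-bit messages suffice when one agent knows one of the graphs entirely, and that deterministic algorithms need nearly $n^2$ rounds. Their algorithm fingerprints every relabeling of the known graph, which is impossible when both graphs are distributed. For two unknown graphs, Fischer and Matsliah [4] and Onak and Sun [5] distinguish isomorphic pairs from pairs that differ in $\varepsilon n^2$ entries under every relabeling. For the exact problem, the best bound we know of is the one-pass linear sketch of $O(n^{3/2}\log n)$ bits of Chen, Cheung, Hsiang and Tsai [6], which can be summed over a network.

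This paper makes two contributions. First, we show that $n^{1+o(1)}$ bits per link suffice to compute all isomorphisms between arbitrary graphs with polynomially bounded integer weights, with a stopping time known in advance. Second, we show that $\Omega(n)$ bits on a link can be necessary. As is customary in communication complexity, local computation is not charged. It is extremely expensive here, and our $o(1)$ tends to zero very slowly.

The algorithm maintains a posterior distribution of the graphs and a hidden isomorphism. It reduces the number of entries whose equality with their image is still uncertain. There are two main obstacles.

- The uncertain comparisons may be spread over many entries, each involved only rarely. We show that their pattern then carries little information.
- A small sample may suggest a matching that in fact covers very few vertices. We exclude this by a test that involves only pairs of sampled vertices.

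Several ingredients are borrowed. Sampling both graphs so that some sampled vertices correspond is due to [4], and distances within each graph were exploited in [5]. Recovery of sparse differences is used in [6]. We also use entropy increments of random walks on groups [7], the description of a solution by a small seed sample [8], conditioning on a random number of observations [9], and a potential in the spirit of the cut-matching game [10].

Section II formulates the problem and states the main theorem. Section III presents and analyzes the algorithm, with two longer arguments deferred to the Appendix. Section IV gives the lower bound, and Section V concludes.

## II. Preliminaries and Problem Formulation

*Notation.* Logarithms are natural, and $n$ is large. A function of $n$ is *subpolynomial* if it is $n^{o(1)}$. The letter $K$ denotes such a function and may change from line to line, whereas $K_0,K_1,\dots$ are fixed. "W.o.p." means with probability $1-n^{-\omega(1)}$. All counts and costs whose expectations we take are polynomially bounded, so we omit the contribution of the complementary events. A *$p$-sample* of a set contains each element independently with probability $p$. Entropy, mutual information and relative entropy are denoted by $\mathrm H$, $\mathrm I$ and $\mathrm{KL}$.

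### A. Probabilistic tools

**Lemma 1.** (a) For distributions $P,Q$ and a function $0\le\phi\le1$,
$$\mathbb E_P\phi\le2\mathbb E_Q\phi+\mathrm{KL}(P\|Q),\qquad \mathbb E_Q\phi\le2\mathbb E_P\phi+2\mathrm{KL}(P\|Q).$$

(b) Let a transcript be a function of $X$ and of random choices independent of $(X,Y)$. Suppose that it includes the answers to $N$ i.i.d. questions about $X$, with $N$ uniform in $\{0,\dots,T-1\}$. Suppose that $N$ and these questions are independent of $(X,Y)$ and the rest of the transcript. Then one more such question satisfies
$$\mathrm I(Y;\text{answer}\mid\text{question},\text{transcript})\le \mathrm I(X;Y)/T.$$

*Proof.* For (a), take $g=\pm\phi$ in $\mathrm{KL}(P\|Q)\ge\mathbb E_Pg-\log\mathbb E_Qe^g$. For (b), the chain rule bounds the sum over the $T$ values of $N$ by $\mathrm I(X;Y)$. ∎

**Lemma 2** [11]. For every $\Delta>0$, a metric space with $n^{O(1)}$ points has a random partition into sets of diameter $O(\Delta\log n)$ that keeps each pair at distance at most $2\Delta$ together with probability at least $1/2$.

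**Lemma 3** (Janson's inequality [12, Theorem 2.14]). Let $Z$ count the members of a family of sets that lie in a random set with independent inclusions. Suppose that, given that any one member occurs, the expected number of occurring members that intersect it, including itself, is at most $b$. Then $\Pr(Z\le\mathbb EZ/2)\le\exp(-\mathbb EZ/(8b))$.

### B. Graph matching over a multi-agent network

Fix a constant $c$. Let $\mathbf A,\mathbf B$ be $n\times n$ matrices with integer entries in $[0,n^c]$, not necessarily symmetric, and let
$$\mathrm{Iso}(\mathbf A,\mathbf B)=\{\sigma\in S_n:\ \mathbf A_{uv}=\mathbf B_{\sigma u,\sigma v}\text{ for all }u,v\}.$$
Agent $i$ knows $n$, its index $i$, and the $i$th columns of $\mathbf A$ and $\mathbf B$. The interaction graph $\mathcal H$ of the agents is undirected and connected. In each synchronous round, $O(\log n)$ bits may be sent over each link. Local computation is unrestricted.

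**Theorem 1.** *There is a randomized algorithm that, for every $\mathcal H,\mathbf A,\mathbf B$ as above, stops after $n^{1+o(1)}$ rounds, and thus sends $n^{1+o(1)}$ bits over each link. With probability at least $1-1/n$, every agent outputs $\mathrm{Iso}(\mathbf A,\mathbf B)$. The algorithm accesses the input only through $n^{o(1)}$ adaptively chosen batches of $n^{1+o(1)}$ linear forms modulo a prime of size $n^{O(1)}$.*

Taking $\mathbf B=\mathbf A$ gives the automorphism group, and in particular decides whether a graph is symmetric. Evaluating one batch in each pass over a stream gives the following consequence.

**Corollary 1.** *All isomorphisms between two $n$-vertex graphs given by a stream of edge insertions and deletions can be determined with probability $1-1/n$ in $n^{o(1)}$ passes, with $n^{1+o(1)}$ bits stored between updates and unrestricted computation.*

### C. Reformulation as a query problem

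Let $V$ be the disjoint union of the two vertex sets, and let $X=\mathrm{diag}(\mathbf A,\mathbf B)$. In the proof of Theorem 1 we write $n$ for $|V|$, which affects only constants. A *position* is an element $e=(u,v)$ of $V^2$, with row $u$ and column $v$. An isomorphism and its inverse define an involution $\pi$ of $V$ such that $X_{\pi e}=X_e$ for all $e$, where $\pi(u,v)=(\pi u,\pi v)$.

A *query* is a set of pairs $(e,f)$ of positions. Its answer is the list of differences $X_e-X_f$, and its *cost* is $n$ plus the number of nonzero differences. A pair with $X_e\ne X_f$ is *violated*.

We first assume that an isomorphic input is drawn from a known distribution, and that $\pi$ comes from a uniformly random isomorphism. The *state* is the current conditional distribution of $(X,\pi)$. Put
$$a(e,f)=\Pr(\pi e=f),\qquad D(e,f)=\Pr(X_e\ne X_f).$$
The matrix $a$ is symmetric and stochastic, and $D$ is a pseudometric. The *class* $[e]$ consists of the positions at distance zero from $e$. A pair is *open* if $D(e,f)>0$. The *weight* of a set of pairs is the sum of $a$ over it. Let $m$ be the weight of all open pairs.

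## III. Distributed Algorithm for Graph Matching

### A. The potential and the outer loop

To *normalize* a state, repeatedly choose a pair with $0<D(e,f)\le n^{-10}$ and condition on $X_e=X_f$. Each such operation merges two classes, so there are at most $n^2$ of them in an entire execution. In the analysis we redraw $(X,\pi)$ from the new state if it violates an imposed equality. This changes the execution with probability at most $n^{-8}$.

With $\alpha=1/\log n$, define
$$\Psi=\sum_{e,f}a(e,f)^{1-2\alpha}D(e,f)^\alpha .$$
In a normalized state, each open pair contributes $\Omega(a(e,f))$ and $O(a(e,f)+n^{-5})$. Hence $\Psi=\Theta(m)$ when $m\ge1/100$.

Suppose that some queries change $a,D$ into $a',D'$. An open pair is *improved* if $D'\le D/4$ or $a'\ge2a$ at this pair.

**Lemma 4.** Starting from a normalized state,
$$\Psi-\mathbb E\Psi'\ge\Omega(\alpha)\,\mathbb E\#\{e:(e,\pi e)\text{ is improved}\}.$$

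*Proof.* Terms with $a=0$ or $D=0$ stay zero. For any other pair put $x=aD'/(a'D)$ and $y=a/a'$. Let $\tilde{\mathbb E}$ denote expectation given $\pi e=f$, under which the transcript has density $a'/a$. Then $\tilde{\mathbb E}x\le1$, $\tilde{\mathbb E}y\le1$, and
$$\mathbb E[a'^{1-2\alpha}D'^\alpha]=a^{1-2\alpha}D^\alpha\,\tilde{\mathbb E}(xy)^\alpha .$$
If the pair is improved, then $x$ or $y$ lies outside $(1/2,2)$. Now use $(xy)^\alpha\le(x^{2\alpha}+y^{2\alpha})/2$ and
$$x^{2\alpha}\le1+2\alpha(x-1)-\Omega(\alpha)\mathbf 1[x\notin(1/2,2)].\qquad\blacksquare$$

The main work is to prove the following statement.

**Proposition 1.** From every normalized state with $m\ge1/100$, there is a randomized sequence of queries of expected cost at most $Kn$ after which $\mathbb E\#\{e:(e,\pi e)\text{ is improved}\}\ge m/K$.

> **Algorithm 1** (for a known input distribution)
> 1. Normalize the state.
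> 2. If $m<1/100$, output all bijections $\sigma$ whose involutions use no open pair, and stop.
> 3. Make the queries of Proposition 1, condition on the answers, and return to 1.

*Proof of Theorem 1, given Proposition 1.* By Lemma 4, each iteration multiplies $\Psi$ by at most $1-1/K$ in expectation. All normalizations together multiply it by at most $1+o(1)$. Since initially $\Psi=O(n^2)$, the algorithm stops within $O(K\log n)$ iterations with probability $1-o(1)$.

The output is contained in $\mathrm{Iso}(\mathbf A,\mathbf B)$, and is either empty or a coset of a subgroup. If it is a proper subset, it therefore misses at least half of the isomorphisms. Given $X$ and the transcript, the hidden isomorphism is uniform, and it is missed with probability at most $m<1/100$. So the output is incomplete with probability at most $1/50$. By Markov's inequality, we may abort at a cost $\Gamma=n^{1+o(1)}$ and still have total error at most $0.1$.

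This holds for every input distribution. There are finitely many inputs and finitely many deterministic strategies of cost at most $\Gamma$. By the minimax theorem, some distribution on strategies has error at most $0.1$ on every isomorphic input. As in [13], sampling from it gives a list of $n^{O(1)}$ strategies of which at most a fraction $0.2$ err on any isomorphic input. All agents can find the same list by exhaustive search.

The agents build a spanning tree in $O(n)$ rounds, and its root announces $O(\log n)$ random indices in the list. Each selected strategy makes at most $\Gamma/n$ queries. Fix a prime larger than $n^{c+4}$. An answer vector $(z_l)$ with at most $\Gamma$ nonzero entries is determined by the $2\Gamma$ sums $\sum_lz_ll^i$, $0\le i<2\Gamma$, modulo this prime, by the Vandermonde determinant. These sums are linear in $X$. The agents add their contributions along the tree and broadcast the result in $O(n+\Gamma)$ rounds.

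Finally, the agents take the majority output and test one of its members $\sigma$, by evaluating $\sum_{u,v}(\mathbf A_{uv}-\mathbf B_{\sigma u,\sigma v})x^{nu+v}$ at a random field element $x$. They output the empty set if there is no nonempty majority output or the value is nonzero. This also handles nonisomorphic inputs. ∎

We now prove Proposition 1. Unless indicated otherwise, $a$, $D$, $m$, classes, weights and improvement refer to its initial state. If $\mathcal S$ is a set of open pairs known at some later time, then at that time
$$\mathbb E\#\{e:(e,\pi e)\in\mathcal S\text{ and is not improved}\}\le2\,\mathbb E[\text{weight of }\mathcal S].\tag{1}$$

### B. Random walks generated by the state

Set
$$\Lambda=\exp\sqrt{\log n},\qquad J=\lceil4\sqrt{\log n}\rceil,\qquad\beta=\frac1{100J},\qquad\lambda_j=\Lambda^{-j}.$$
For $0\le j\le J$, let $W_j$ be a product of $\tau_j$ independent copies of $\pi$, where $\Pr(\tau_j=l)=\lambda_j(1-\lambda_j)^l$. These walks are independent of the hidden pair, and $W_0$ is the identity.

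Let $h_j(e)$ be the probability that the walk from $e$ to $W_je$ uses an open pair. Define
$$\mathrm{lev}(e)=\min\{j<J:h_{j+1}(e)>(j+1)\beta\},\qquad U_j=\{e:h_{j+1}(e)\ge\beta/2\},$$
with $\min\emptyset=\infty$. For a class $c$, put $k_j(e,c)=\Pr(W_je\in c)$. If $k_j(e,c)>1/2$, write $c=\kappa_j(e)$. Let $\mathrm{List}(e)$ consist of these at most $J+1$ classes. It contains $[e]=\kappa_0(e)$. Finally, let $o(e)=\Pr((e,\pi e)\text{ is open})$.

**Lemma 5.** Let $0\le j<J$.

(a) $U_j$ contains all positions of level at most $j$, and $|U_j|\le2\Lambda^{j+1}m/\beta$.

(b) If $\mathrm{lev}(e)\ge j$, then $k_j(e,[e])\ge0.99$.

(c) If $\mathrm{lev}(e)=j$, then $\Pr(W_je\in[e]\cap U_j)\ge\beta/2$.

(d) The open pairs having a position of infinite level have weight $O(n^{-2})$.

*Proof.* Part (a) holds because $h_j$ increases with $j$ and $\sum_eh_j(e)\le m\,\mathbb E\tau_j$. In (b), $h_j(e)\le j\beta\le0.01$.

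For (c), couple $\tau_j\le\tau_{j+1}$ so that the remaining time after $\tau_j$ is dominated by a fresh copy of $\tau_{j+1}$. Then
$$\beta<h_{j+1}(e)-h_j(e)\le\mathbb E\big[\mathbf 1[W_je\in[e]]\,h_{j+1}(W_je)\big],$$
and positions outside $U_j$ contribute at most $\beta/2$.

For (d), the function $g=1-h_J$ satisfies $g(e)=\lambda_J+(1-\lambda_J)\sum_{f\in[e]}a(e,f)g(f)$. Summing gives $(1-\lambda_J)\sum_eo(e)g(e)\le\lambda_Jn^2\le n^{-2}$. At infinite level, $g\ge0.99$. ∎

Fix $j<J$. For functions on $V$, let $(Pg)(s)=\mathbb Eg(\pi s)$, and define
$$\bar o(s)=\sum_v\big(o(s,v)+o(v,s)\big),\qquad d=\sum_{l\ge0}(1-\lambda_{j+1})^lP^l\bar o .$$
Then $\sum\bar o=2m$ and $\sum d=2\Lambda^{j+1}m$. The sum of $h_{j+1}$ over row $s$, or over column $s$, is at most $d(s)$. Hence
$$\text{row $s$ and column $s$ each contain at most $2d(s)/\beta$ positions of $U_j$.}\tag{2}$$

Let $t=\lceil\log^2n\rceil$. Let $Y^i$ consist of $t$ copies of $(\tau_i,W_i\pi)$, with independent walks and the same hidden $\pi$. We write $Y^i(s)$ for the $t$ images of a vertex $s$, and $Y^i_S$ for the $t$ lengths together with the images of all $s\in S$.

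**Lemma 6.** Let $S$ be an independent $p$-sample of $V$, with $0\le p\le1$. Then
$$\mathrm I(\pi;Y^i_S\mid S)\le t\lambda_i\,pn\log n,\tag{3}$$
$$\sum_sd(s)\,\mathrm I\big(\pi;Y^j(s)\mid Y^j_S,S\big)\le4t\Lambda m\log n.\tag{4}$$

*Proof.* The copies are independent given $(\pi,S)$. By subadditivity of entropy, it suffices to treat one copy. Let $\Pi_l$ be a product of $l$ independent copies of $\pi$.

The set $\pi S$ is again a $p$-sample independent of $\pi$. So for length $l$, the information in (3) is $\eta_{l+1}-\eta_l$, where $\eta_l=\mathrm H(\Pi_l|_S\mid S)\le pn\log n$ and $\eta_0=0$. Its average over $l=\tau_i$ is $\lambda_i\mathbb E\eta_{\tau_i+1}$, which proves (3).

Likewise, for length $l$ the information in (4) is $(g_{l+1}-Pg_l)(s)$, where $g_l(s)=\mathrm H(\Pi_ls\mid\Pi_l|_S,S)\le\log n$ and $g_0=0$. Put $g=\mathbb Eg_{\tau_j+1}$. Since $P$ is symmetric, the weighted sum equals
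$$\langle d,\,g-(1-\lambda_j)Pg\rangle=\langle\bar o+(\lambda_j-\lambda_{j+1})Pd,\,g\rangle\le4\Lambda m\log n.\qquad\blacksquare$$

### C. Selection of target pairs

Consider the open pairs $(e,f)$ with $\mathrm{lev}(e)\le\mathrm{lev}(f)$. Such a pair is *foreseen* if $[f]\in\mathrm{List}(e)$. Its *rank* is $\mathrm{lev}(e)$ if it is foreseen, and $\mathrm{lev}(f)$ otherwise. Let $w_i$ be the weight of the pairs of rank $i$. By Lemma 5(d), $\sum_{i<J}w_i\ge m/3$.

Put $L=\log^{20}n$, and from now on let $j<J$ maximize $w_j/L^j$. Then
$$\sum_{i<j}w_i\le2w_j/L,\qquad w_j\ge m/(3JL^J).\tag{5}$$
Set $K_0=\Lambda L^{J+2}$ and $K_1=K_0^{10}$. Both are subpolynomial.

By pigeonholing and Lemma 2, we can choose:

- a number $\Delta\in[n^{-10},1]$;
- a partition of the positions into *clusters*, which are unions of classes and have diameter $O(\Delta\log n)$;
- a set $\mathcal T$ of rank-$j$ pairs, of weight $\Omega(w_j/\log n)$, each lying inside a cluster and having $\Delta\le D<2\Delta$.

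Fix a center in each cluster. To *read* a position or a class is to query its difference from its center. It is a *defect* if this difference is nonzero, which has probability $O(\Delta\log n)$.

Let $\mathcal E(\pi)=\{e:(e,\pi e)\in\mathcal T\}$. We now shrink this set, always as a function of $\pi$ alone.

**Case 1.** If foreseen pairs carry half of the weight of $\mathcal T$, keep only these.

Otherwise keep only the unforeseen pairs. Both of their positions lie in $U_j$. Discard a pair $((u,v),(u',v'))$ if $d(u')>K_1d(u)$ or $d(v')>K_1d(v)$. To bound the loss, sum $d-Pd\le\bar o$ over $\{d\ge x\}$ to get
$$\mathbb E\sum_s\big(d(s)-d(\pi s)\big)\mathbf 1[d(\pi s)<x\le d(s)]\le2m .$$
Summing over the $O(\log n)$ relevant dyadic $x\ge\beta$ and using (2) bounds the lost weight by $O(m\log n/(\beta K_1))$.

Call row or column $s$ *thin* if it now contains at most $d(s)/K_1$ positions of $\mathcal E(\pi)$.

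**Case 2.** Suppose that thin rows carry a quarter of $\mathbb E|\mathcal E(\pi)|$. The case of thin columns is symmetric. Keep only the thin rows with $d_0\le d(s)<2d_0$, for the best dyadic $d_0$.

Let $\chi_s$ be the distribution of $W_j\pi s$. Discard row $s$ if the distribution of $W_j\pi s$ given $\pi$ has total variation distance more than $\beta/4$ from $\chi_s$. By (4) with $p=0$, Pinsker's inequality and thinness, this loses weight $O(t\Lambda m\log n/(\beta^2K_1))$.

Let $G$ consist of the positions of $U_j$ in rows with $d\le2K_1d_0$. It contains both positions of every remaining pair, and $|G|\le Knd_0$.

**Case 3.** Otherwise discard all thin rows and columns. Keep the rows with $d\in[d_0,2d_0)$ and the columns with $d\in[d_0',2d_0')$, for the best dyadic $d_0,d_0'$.

If $\mathcal E(\pi)$ meets $x$ rows and $x'$ columns, then $\mathbb E(xd_0+x'd_0')\le2K_1m$, since these lines are not thin. Make $\mathcal E(\pi)$ empty whenever $|\mathcal E(\pi)|<(xd_0+x'd_0')/K_1^2$. This loses weight at most $2m/K_1$. Also make it empty unless $M_0\le|\mathcal E(\pi)|<2M_0$, for the best dyadic $M_0$. Put
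$$G=\{(u,v)\in U_j:d(u)\le2K_1d_0,\ d(v)\le2K_1d_0'\},$$
$$d_1=\frac{4K_1d_0}\beta,\quad d_2=\frac{4K_1d_0'}\beta,\quad M=\frac{8K_1^3M_0}\beta,\quad n_1=\frac M{d_1},\quad n_2=\frac M{d_2}.$$
Then $G$ contains both positions of every remaining pair. It has at most $d_1$ positions in each row and $d_2$ in each column. Moreover, $\mathcal E(\pi)$ meets at most $n_1$ rows and $n_2$ columns.

The pairs $(e,\pi e)$ with $e\in\mathcal E(\pi)$ are the *targets* of $\pi$. In all three cases,
$$w:=\mathbb E|\mathcal E(\pi)|\ge w_j/\log^5n\ge m/K_0 .\tag{6}$$

### D. Learning scheme and its convergence

The queries are organized in consecutive *stages*, each with a start, a middle and an end. Fix a subpolynomial $\bar K\ge\log^3n$, a set $G$ of positions, and sets of positions $Z(\pi)$ with $\mathbb E|Z(\pi)|\le\bar Kw$. In the middle of a stage we draw
$$R=\lceil\bar K^3|G|/w\rceil$$
independent involutions $\pi_1,\dots,\pi_R$ from the current state. Each $\pi_r$ has the same joint distribution with the transcript up to the middle as $\pi$ has.

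**Definition 1.** A stage is *productive* if by its end we know multisets $F_1,\dots,F_R$ of pairs such that:

1. the pairs of $F_r$ lie in $G\cap Z(\pi_r)$, and each position is in at most $\bar K$ of them;
2. each of these pairs had distance at least $\Delta/16$ at the start of the stage;
3. $\mathbb E\sum_r|F_r|\ge Rw/\bar K$;
4. the expected number of violated pairs among them is at most $(\Delta/\log^2n)\,\mathbb E\sum_r|F_r|$.

These expectations are over the whole execution, so being productive is not a random event.

**Lemma 7.** At most $O(\bar K^3\log^2n)$ stages are productive.

*Proof.* Let $\eta=\Delta/(100\log n)$. Using the current pseudometric $D$, define
$$\Theta_e=\log\sum_f\exp(-D(e,f)/\eta)\in[0,2\log n],\qquad\nu_e(f)=\exp(-D(e,f)/\eta-\Theta_e).$$
Since $D$ is a martingale,
$$\mathbb E[\Theta_e^{\rm end}-\Theta_e^{\rm start}\mid\text{start}]=\mathbb E[\mathrm{KL}(\nu_e^{\rm start}\|\nu_e^{\rm end})\mid\text{start}].\tag{7}$$
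Say that $e$ *moves* if $\nu_e$ changes by at least $1/3$ in total variation during the stage.

Consider a productive stage and a pair $(e,f)\in F_r$. By condition 2, $\nu_e$ and $\nu_f$ start at total variation distance $1-o(1)$. If $D^{\rm end}(e,f)\le\eta/10$, they end at distance at most $0.2$, so $e$ or $f$ moves. By conditions 3 and 4 and Markov's inequality, the expected number of such pairs is at least $Rw/(2\bar K)$.

Let $z(e)$ be the current probability that $e\in Z(\pi)$. W.o.p., each $e$ lies in at most $2Rz^{\rm mid}(e)+\log^2n$ of the sets $Z(\pi_r)$. Condition 1 now gives
$$\mathbb E\sum_{e\text{ moves}}z^{\rm mid}(e)\ge w/(5\bar K^2).\tag{8}$$

We bound the sum of the left side over all stages. Fix $e$, and let $z_0$ be the initial value of the martingale $z(e)$. By (7), Pinsker's inequality and summation by parts against the running maximum of $z$,
$$\mathbb E\sum_{\rm stages}z^{\rm start}\mathbf 1[e\text{ moves}]\le O(\log n)\,\mathbb E\max z\le O(\log n)\,z_0\big(1+\log(1/z_0)\big).$$
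The last step uses Doob's maximal inequality. Also, $x\log x-x+1\ge x/6$ for $x\ge2$. Telescoping $\mathbb E[z\log z]$ therefore gives
$$\mathbb E\sum_{\rm stages}z^{\rm mid}\mathbf 1[z^{\rm mid}\ge2z^{\rm start}]\le6z_0\log(1/z_0).$$
Since $\sum_ez_0(e)\le\bar Kw$, concavity bounds the sum of the left sides of (8) by $O(\bar Kw\log^2n)$. ∎

**Lemma 8.** Either a single query of expected cost $Kn$ improves all targets of $\pi$, or there are $\bar K,G,Z$ and stages with the following property. Each stage, as well as one preliminary query, has expected cost at most $Kn$. A stage is productive whenever
$$\mathbb E\#\{e:(e,\pi e)\text{ is improved}\}\le w/100\tag{9}$$
holds at its start and at its middle.

*Proof.* See Appendix A for Cases 1 and 2, and Appendix B for Case 3. ∎

*Proof of Proposition 1.* In the first alternative of Lemma 8, we are done by (6). In the second, Lemma 7 shows that (9) fails within subpolynomially many stages. The first time at which it fails depends only on the initial state. Stop at that time and use (6). ∎

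## IV. A Lower Bound

**Theorem 2.** *If $\mathcal H$ is a path, every algorithm that decides isomorphism of unweighted undirected graphs with probability at least $2/3$ sends $\Omega(n)$ bits over a middle link on some input.*

*Proof.* Let the two halves of the path hold sets $x,y\subseteq\{1,\dots,l\}$, where $l=\lfloor n/4\rfloor$. They first exchange $|x|$ and $|y|$, so we may assume $|x|+|y|\le l$.

The left half owns vertices $u_i,u_i'$, and the right half owns $v_i,v_i'$. Any other vertices are isolated. The graph $\mathbf A$ has all edges $u_iv_i$, the edges $u_iu_i'$ for $i\in x$, and the edges $v_iv_i'$ for $i\in y$. Construct $\mathbf B$ in the same way from two fixed disjoint sets of sizes $|x|$ and $|y|$. Each half knows its own columns.

If $x\cap y=\emptyset$, the graphs are isomorphic. Otherwise only $\mathbf A$ has a component with four vertices. Deciding set disjointness requires $\Omega(l)$ bits [14]. ∎

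## V. Conclusion

For polynomially bounded integer weights and unrestricted local computation, the worst-case randomized communication per link of exact graph matching is $n^{1+o(1)}$. Symmetric graphs need no separate treatment, and the agents obtain all matchings within a known time. We have not settled whether the factor $n^{o(1)}$ can be made polylogarithmic, or whether local computation can be reduced to that of centralized isomorphism testing. The proof does not cover graphs with positive adjacency disagreement.

## Appendix

### A. Proof of Lemma 8 in Cases 1 and 2

Take $Z(\pi)=\mathcal E(\pi)\cup\pi\mathcal E(\pi)$ and $\bar K=\log^3n$. In Case 1 take $G=V^2$.

*Step 1: Queries before the middle.* Let $T=\lceil K_1n/\Delta\rceil$. For each $i\le j$ with $U_i\neq\emptyset$, choose a uniformly random number in $\{0,\dots,T-1\}$. Draw that many uniform positions $x\in U_i$, and read the classes in each $\mathrm{List}(x)$.

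In Case 2, also let $T'=\lceil K_1n^2/(\Lambda^j\Delta m)\rceil$. Draw a uniformly random number, less than $T'$, of pairs $(s,z)$ with $s$ uniform in $V$ and $z\sim\chi_s$. Read the positions of $U_j$ in rows $s$ and $z$. The vertex $z$ is also uniform, so the expected cost is at most $Kn$ by Lemma 5(a).

We will compare $Y=(Y^i)_i$ with the variable $Y'$ constructed in the same way from $\pi_r$. Given the transcript, $Y'$ has the distribution of $Y$ and is independent of $X$. Thus the conditional information in Lemma 1(b) is the relative entropy needed to apply Lemma 1(a) to this comparison.

*Step 2: Decoding the images.* Let $\hat k_i(e,c)$ be the fraction of the copies in $Y^i$ that send $e$ into $c$. For $e=(s,v)$, it depends only on $Y^i(s)$ and $Y^i(v)$. W.o.p.,
$$|\hat k_i(e,c)-k_i(\pi e,c)|\le0.01\quad\text{for all }i,e,c.$$
Call $x$ *stray* if $k_j(x,c)\ge0.9$ for a class $c\ne[x]$. Then $c=\kappa_j(x)$ and $\mathrm{lev}(x)<j$. Call a stray position *flagged* if $\hat k_j(x,\kappa_j(x))\le0.55$. We claim that
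$$\mathbb E\#\{\text{flagged positions}\}\le6w_j/L.\tag{10}$$

Since $\pi$ is an involution, it suffices to bound the weight of the steps $(e,x)$ with $x$ stray and $k_j(e,c)\le0.6$, where $c=\kappa_j(x)$. Along the walk $W_j$ from $x$, the conditional probability of ending in $c$ is a martingale. It equals $k_j(\cdot,c)$ until the walk stops. So with probability at least $1-0.1/0.4=3/4$, the walk reaches $c$ without first visiting $\{k_j(\cdot,c)\le0.6\}$.

Its step into $c$ is an open pair $(y,f)$ with $[f]=\kappa_j(y)$ and $\mathrm{lev}(y)<j$. This pair or its reverse has rank less than $j$. Looking backward in time from this step, at most one step $(e,x)$ leads to it in this way, namely the last step that leaves $\{k_j(\cdot,c)\le0.6\}$. Counting measure is stationary, so the weight in question is at most $\frac43\cdot2\sum_{i<j}w_i$. Now (5) gives (10).

*Step 3: Clean classes and claims.* For a class $b$ and $i\le j$, let $N_i(b)$ count the flagged $x$ with $\kappa_j(x)=b$ or $\hat k_i(x,b)\ge0.9$. Let $g(b)$ be the weight of the rank-$j$ pairs having a position in $b$, so that $\sum_bg(b)\le2w_j$. Call $b$ *clean* if, at the middle of the stage,
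$$\mathbb E\Big[\sum_iN_i(b)\ \Big|\ \text{transcript}\Big]\le g(b)/\sqrt L .$$
By (10),
$$\mathbb E\sum_{b\text{ not clean}}g(b)=O(Jw_j/\sqrt L)=o(w).\tag{11}$$

Say that $Y$ *claims* $(e,c)$ if:

- $\mathrm{lev}(e)\le j$;
- $[e]$ and $c$ are clean and lie in the same cluster;
- $k_j(e,c)\le1/2$ and $\hat k_j(e,c)\ge0.95$.

At most one class is claimed for each $e$. The claim is *false* if $X_e$ differs from the value of $X$ on $c$. By Lemma 5(b) and the definition of rank, every target $(e,f)$ with both classes clean gives the claim $(e,[f])$.

Let $\Phi$ be the expected number of false claims of $Y$. We show that
$$\Phi=O(\Delta w_j/\log^9n)=O(\Delta w/\log^4n).\tag{12}$$

If $(e,c)$ is false, then $x=\pi e$ is outside $c$, because $X_x=X_e$. Hence $x$ is flagged, with $\kappa_j(x)=c$ and $\hat k_{\mathrm{lev}(e)}(x,[e])\ge0.9$. Also, $[e]$ or $c$ is a defect. Put $u_i(b)=\#\{x\in U_i:b\in\mathrm{List}(x)\}$. The number of false claims is then at most
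$$\sum_{i\le j}\ \sum_{b\text{ a clean defect}}\min\{N_i(b),u_i(b)\}.\tag{13}$$

The $i$th inner sum equals $(J+1)\sum_{x\in U_i}\phi_x$, where
$$\phi_x=\frac1{J+1}\sum_{\substack{b\in\mathrm{List}(x)\\ b\text{ a clean defect}}}\min\{1,N_i(b)/u_i(b)\}\in[0,1].$$
This is a function of the transcript, of $(Y^i,Y^j)$, and of the answer to the question $x$ in Step 1. By (3) with $p=1$, $\mathrm I(X;Y^i,Y^j)\le2t\lambda_in\log n$. Lemma 1 therefore bounds the expectation of (13) by twice its expectation for $Y'$, plus
$$\sum_i(J+1)|U_i|\cdot\frac{2t\lambda_in\log n}T\le\frac{\Delta m}{K_0^8}.\tag{14}$$
For $Y'$, the counts $N_i(b)$ and the defects are independent given the transcript. So by cleanliness, that expectation is at most $O(\Delta\log n)\sum_bg(b)/\sqrt L$. This proves (12).

*Step 4: Case 1.* Let $F_r$ consist of the targets of $\pi_r$ that have both classes clean and are improved neither at the start nor at the middle. By (1), (9) and (11), $\mathbb E|F_r|\ge0.9w$. Thus conditions 1–3 of Definition 1 hold.

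A violated pair of $F_r$ gives a false claim $(x,c)$ of $Y'$ with $c\in\mathrm{List}(x)$. Whether such a claim is false can be seen from the answer to the question $x\in U_j$. By Lemma 1 and (14), the expected number of these claims is at most $2\Phi+2\Delta m/K_0^8$. Condition 4 follows from (12).

*Step 5: Case 2.* Begin with the same sets $F_r$, and let $v_s$ be the number of violated pairs of $F_r$ that start in row $s$. Put
$$\ell=\Delta d_0/\sqrt{K_1},\qquad p=\min\{1,1/\ell\}.$$
For the analysis only, take a $p$-sample $S$ of $V$. For a row $s$ with $d(s)\ge d_0$ and for $z\sim\chi_s$, let $\phi_s$ indicate that there is a false claim $((s,v),c)$ such that $v\in S$ and $c$ meets $U_j$ in row $z$. This is determined by the transcript, by $(S,Y^j_S,Y^j(s))$, and by the answer to the question $(s,z)$.

For $Y$ we have $\sum_s\mathbb E\phi_s\le p\Phi$. For $Y'$, consider any target $(e,f)$ that starts in row $s$. By Lemma 5(c) and the total variation condition of Case 2, $[f]$ meets $U_j$ in row $z$ with probability at least $\beta/4$. By concavity of $x\mapsto1-(1-p)^x$ on the nonnegative integers,
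$$\mathbb E\phi_s\ge(\beta/8)\,\mathbb E\min\{1,pv_s\}\qquad\text{for }Y'.$$

By the chain rule, the relative entropy for row $s$ is at most
$$\mathrm I(S,Y^j_S;\text{answer}\mid z,\text{transcript})+\mathrm I\big(\pi;Y^j(s)\mid Y^j_S,S\big).$$
Sum the first term using Lemma 1(b) and (3), and the second using (4). Since $\ell p\le1$, we obtain
$$\mathbb E\sum_s\min\{v_s,\ell\}\le\frac{16\ell}\beta\Big(p\Phi+\frac{t\lambda_jpn^2\log n}{T'}+\frac{4t\Lambda m\log n}{d_0}\Big)=o\Big(\frac{\Delta w}{\log^2n}\Big).\tag{15}$$

It remains to remove the rows with $v_s>\ell$. The pairs of $F_r$ have $a^{\rm mid}<2a$, and $D$ is a martingale, so $\mathbb E\sum_sv_s\le4\Delta m$. Query a $p'$-sample of each $F_r$, where $p'=\min\{1,\log^2n/\ell\}$. Delete from $F_r$ every row in which at least $p'\ell/2$ violations are seen.

W.o.p., all remaining rows have $v_s\le\ell$. The expected number of deleted rows is at most $8\Delta m/\ell$. By thinness they contain at most $16m/\sqrt{K_1}=o(w)$ pairs in expectation. So conditions 1–3 still hold, and (15) gives condition 4. The expected cost of this query is $n+O(Rp'\Delta m)\le Kn$, because $R\le Knd_0/w$. ∎

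### B. Proof of Lemma 8 in Case 3

We will choose subpolynomial functions $K_2,\dots,K_6$ in this order, and then a sufficiently large subpolynomial $K_*$.

If $\Delta\min\{d_1,d_2\}\le K_*$, read all of $G$. This has expected cost $Kn$ and brings every target of $\pi$ to distance zero. So assume $\Delta d_1,\Delta d_2>K_*$, which makes all sampling rates below less than one.

Put $K_2=2M/M_0$. Since $n_1n_2\ge M_0$, we have $M\ge d_1d_2/K_2$, and hence $n_1,n_2\ge K_*/K_2$.

*Step 1: Removing lines with many defects.* As the preliminary query, read a sample of each row of $G$ at rate $\log^2n/(K_1\Delta d_1)$. Delete the row if at least $\log^2n$ defects are seen. Treat columns in the same way, using $d_2$. Let $G'$ be what remains.

Each line is deleted with probability $O(\log n/K_1)$. W.o.p., every row of $G'$ has at most $2K_1\Delta d_1$ defects, and every column has at most $2K_1\Delta d_2$. Call two positions *comparable* if they lie in $G'$ and in the same cluster.

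*Step 2: Frames and blocks.* Fix a stage. From now on, distances refer to its start.

A *frame of separation* $\theta$ consists of the following data.

- A set of *row links* and a set of *column links*. Each link has a *tail* and a *head* in $V$.
- Maps $x_1,x_2$ on the row links and $y_1,y_2$ on the column links. Each is either the tail map or the head map.
- A set of *cells* $(\rho,\psi)$, where $\rho$ is a row link and $\psi$ a column link. A cell stands for the pair of positions $(x_1(\rho),y_1(\psi))$ and $(x_2(\rho),y_2(\psi))$. These must be comparable and at distance at least $\theta$.

The *degree* of a set of links is the largest number of its links that share a tail or share a head. A set of degree $k$ splits into $k$ *matchings*, that is, sets of degree one.

A *$(K,\vartheta)$-block* is a set $\mathcal R$ of at most $Kn_1$ row links and a set $\mathcal C$ of at most $Kn_2$ column links, both of degree at most $K$, which span at least $M/K$ cells and at most $\vartheta M$ violated cells.

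In the initial frame, the links are all ordered pairs of vertices. The maps $x_1,y_1$ give the tails, and $x_2,y_2$ give the heads. The cells are all those allowed by separation $\Delta/4$.

By (1) and (9), in expectation at least $0.9w$ targets are unimproved and lie in $G'$. So with probability at least $w/(5M_0)$, there are at least $M_0/2$ of them. In that event the links $(s,\pi s)$ of the rows and columns meeting $\mathcal E(\pi)$ form a $(K_2,0)$-block.

*Step 3: Describing a block by few seeds.* In this step $K\ge\log n$ is a fixed subpolynomial function, and the frame has at most $\exp(K)$ links of each kind. Let $i_*$ be a multiple of $7$ that tends to infinity so slowly that $(20K^2)^{3^{i_*}}$ is subpolynomial. Set
$$\gamma_0=\frac1{20K^2},\quad\gamma_{i+1}=\gamma_i^3,\qquad\delta_0=4K^2\vartheta,\quad\delta_{i+1}=4\delta_i .$$
Let $K'$ be a sufficiently large fixed power of $n^{7/i_*}/\gamma_{i_*}$. It is subpolynomial and does not depend on $\vartheta$. Assume that $0<\vartheta\le1/K'$, that $n_1\ge K'$, and that $p=K'/(\vartheta d_1)\le1$.

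A *profile* of type $\sigma\in\{1,2\}$ is a pair $\xi=(x,\sigma)$ with $x\in V$. It assigns to each column link $\psi$ the position $\xi(\psi)=(x,y_\sigma(\psi))$. A row link $\rho$ has the two profiles $\rho_\sigma=(x_\sigma(\rho),\sigma)$. Define the following sets of column links:

- $\mathrm{Cell}(\rho)$ consists of those that form a cell with $\rho$.
- $\mathrm{Com}(\xi,\zeta)$ consists of those $\psi$ for which $\xi(\psi)$ and $\zeta(\psi)$ are comparable.
- $\mathrm{Far}(\xi,\zeta)\subseteq\mathrm{Com}(\xi,\zeta)$ consists of those for which these positions are also at distance at least $\theta/2$.

These sets form the family $\mathcal Q_0$. Let $\mathcal Q_{i+1}$ consist of the intersections of two, possibly equal, members of $\mathcal Q_i$.

For a set $Q$ of column links, write $|Q|_{\mathcal C}=|Q\cap\mathcal C|/d_1$. For a seed set $S$ of column links, write $|Q|_S=|Q\cap S|/(pd_1)$. A triple $(\xi,\zeta,Q)$ is an *$i$-match on $\mathcal C$* if
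$$Q\in\mathcal Q_i,\quad Q\subseteq\mathrm{Com}(\xi,\zeta),\quad|Q|_{\mathcal C}\ge\gamma_i,\quad\big|\{\psi\in Q:X_{\xi(\psi)}\ne X_{\zeta(\psi)}\}\big|_{\mathcal C}\le\delta_i .$$
Matches on $S$ are defined in the same way.

Choose a $p$-sample of *public columns*, and give each ordered pair of vertices an independent uniform mark in $[0,1]$. A *rule* consists of:

- an index $i\le i_*-7$, two types $\sigma,\sigma'$, and a dyadic threshold in $[n^{-2},1]$;
- three seed sets $S,S_1,S_2$ of at most $2pKn_2$ column links each.

We require that $y_1(S_1)$ and $y_2(S_2)$ consist of public columns, and that $|\mathrm{Com}(\xi,\xi)|_S\le3K$ for all $\xi$. A pair of profiles of types $\sigma,\sigma'$ is *kept* if the mark of its vertices is below the threshold.

Let $\xi,\omega$ have the same type $\varsigma$. Call $\omega$ a *twin of $\xi$ inside $Q$* if $(\xi,\omega,Q')$ is an $(i+5)$-match on $S_\varsigma$ for some $Q'\subseteq Q$. If $\xi\ne\omega$, call their vertices a *bad pair* if some $(\xi,\omega,Q')$ is an $(i+3)$-match on $S$ but not an $(i+5)$-match on $S_\varsigma$.

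For each kept pair $(\xi,\zeta)$, the rule *admits* the triple $(\xi,\zeta,Q)$ with the first $Q\subseteq\mathrm{Far}(\xi,\zeta)$, if there is one, such that:

- $(\xi,\zeta,Q)$ is an $(i+2)$-match on $S$;
- at most $\log^2n$ twins $\omega$ of $\xi$ inside $Q$ have $(\omega,\zeta)$ kept;
- at most $\log^2n$ twins $\omega$ of $\zeta$ inside $Q$ have $(\xi,\omega)$ kept.

The *frame of the rule* has as row links all triples $(\xi,\zeta,Q)$ of types $\sigma,\sigma'$ with $Q\in\mathcal Q_{i+2}$ and $Q\subseteq\mathrm{Far}(\xi,\zeta)$. The tail and head, which also serve as $x_1$ and $x_2$, are the vertices of $\xi$ and $\zeta$. The column links are unchanged, with $(y_1,y_2)$ replaced by $(y_\sigma,y_{\sigma'})$. A triple forms a cell with each $\psi\in Q$. This frame has separation $\theta/2$ and at most $\exp(K')$ links of each kind.

**Lemma 9.** For any rule, if $x\ge K'/2$ admitted links share a head, then at least $4x^2/K'$ ordered pairs of their tails are bad. The same holds with heads and tails exchanged.

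*Proof.* Measured by $|\cdot|_S$, their sets $Q$ have size at least $\gamma_{i+2}$ and lie in one set of size at most $3K$. By the Cauchy–Schwarz inequality, the average intersection has size at least $\gamma_{i+2}^2/(3K)$. So at least $\gamma_{i+3}x^2$ ordered pairs have an intersection of size at least $\gamma_{i+3}$.

For each such pair, the two tail profiles form an $(i+3)$-match on $S$. Unless the tails are equal or bad, the second is a twin of the first inside the first link's set $Q$. These exceptions account for at most $x(1+\log^2n)$ pairs. ∎

**Lemma 10.** Let $(\mathcal R,\mathcal C)$ be a $(K,\vartheta)$-block. Let $S$ consist of the links of $\mathcal C$ whose tail and head lie in two independent $\sqrt p$-samples of $V$, the *seed samples*. With probability $1-o(1)$, there is a rule with this $S$ such that:

(a) it has no bad pair;

(b) its admitted links and $\mathcal C$ form a $(K',K'\vartheta)$-block in its frame;

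(c) for whichever matrix $X$ the rule is evaluated, each end of an admitted link is a row with at least $d_1/K'$ positions of $G$ in columns that are ends of links of $\mathcal C$.

*Proof.* Let $S_\sigma$ consist of the $\psi\in\mathcal C$ with $y_\sigma(\psi)$ public. Split $\mathcal C$ into matchings and apply Chernoff's bound. W.o.p., the seed sets satisfy the requirements on a rule, and
$$|Q|_S\le2|Q|_{\mathcal C}+\delta_0,\qquad|Q|_{\mathcal C}\le2|Q|_S+\delta_0$$
for all $Q\in\mathcal Q_{i_*}$ and all the disagreement sets in the definition of a match. The same holds for $S_1$ and $S_2$. So passing between $\mathcal C$ and a seed set raises the index of a match by at most one. This proves (a) and (c).

By (a) and Lemma 9, the admitted links have degree at most $K'/2$. In fact the proof of that lemma gives degree $O(\log^2n/\gamma_{i_*})$. Each tail profile has $|\mathrm{Com}(\xi,\xi)|_{\mathcal C}\ge\gamma_{i_*}$, so there are at most $Kn_2d_2/(\gamma_{i_*}d_1)=Kn_1/\gamma_{i_*}$ tails. Each admitted link has at least $\gamma_{i_*}d_1$ cells with $\mathcal C$, of which at most $\delta_{i_*}d_1$ are violated. To obtain (b), it remains to choose the parameters so that at least $n_1/\sqrt{K'}$ links are admitted.

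Each link of $\mathcal R$ has at most $Kd_1$ cells with $\mathcal C$. Hence at least $n_1/(2K^2)$ links $\rho$ have at least $d_1/(4K^2)$ cells and at most $\delta_0d_1$ violated cells. Select $n_1/(4K^3)$ of them whose profiles are all distinct. For each, define
$$\mathcal N_i(\rho)=\{\xi:(\xi,\rho_1,Q)\text{ is an $i$-match on $\mathcal C$ for some }Q\subseteq\mathrm{Cell}(\rho)\}.$$
These sets increase with $i$ and have between $1$ and $2n$ elements. So for some $i\le i_*-7$,
$$|\mathcal N_{i+7}(\rho)|\le(2n)^{7/i_*}|\mathcal N_i(\rho)|.\tag{16}$$
Losing a factor $O(i_*\log n)$, retain links with a common $i$ and with $\mu\le|\mathcal N_i(\rho)|<2\mu$ for a common $\mu$.

Take $\xi\in\mathcal N_i(\rho)$ with its set $Q$. By the triangle inequality, each $\psi\in Q$ lies in $\mathrm{Far}(\xi,\rho_1)$ or in $\mathrm{Far}(\xi,\rho_2)$. So for some $\zeta\in\{\rho_1,\rho_2\}$, the triple $(\xi,\zeta,Q\cap\mathrm{Far}(\xi,\zeta))$ is an $(i+1)$-match on $\mathcal C$, and hence an $(i+2)$-match on $S$. Different choices of $(\rho,\xi)$ give different pairs $(\xi,\zeta)$. A quarter of them have the same types $\sigma,\sigma'$.

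Every twin of $\xi$ or $\zeta$ inside $Q$ belongs to $\mathcal N_{i+7}(\rho)$. Choose the threshold within a factor two of $1/(4\mu(2n)^{7/i_*})$. By (16), w.o.p. both twin conditions hold for all these pairs, so all those that are kept yield admitted links. Their expected number is
$$\Omega\Big(\frac{n_1}{K^3\,i_*\,n^{7/i_*}\log n}\Big),$$
and Chernoff's bound completes the proof. ∎

Apply Lemma 10 to the block of Step 2 with $K=K_2$, and call the resulting function $K_3=K'$. Apply it again to the new block, with rows and columns exchanged, fresh random choices and $K=K_3$, and call the result $K_4$. The first application uses the error parameter $\Delta/K_5$, where $K_5=K_4^{10}$, and the second uses $K_3\Delta/K_5$.

We obtain a *pair of rules*, the second in the frame of the first, with no bad pairs. Their admitted links form a $(K_4,\vartheta)$-block in a frame of separation $\Delta/16$, where now
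$$\vartheta=\Delta/K_4^8 .$$
For a suitable $K_6$, the number
$$H=K_6M/(\Delta d_1d_2)\ge\log^2n$$
bounds both the size of every seed set and the logarithm of the number of all pairs of rules.

*Step 4: Testing all pairs of rules at once.* Put
$$N=K_4^{20}H,\qquad q_1^2=N/n_1,\qquad q_2^2=N/n_2,\qquad u=q_2^2d_1=q_1^2d_2=K_4^{20}K_6/\Delta .$$
Then $q_1^2q_2^2M=Nu$. A row link is *sampled* if its tail and head lie in two fresh independent $q_1$-samples of $V$. Define sampled column links in the same way, using $q_2$. A pair of rules *passes* if:

(P1) neither rule has a bad pair inside its sample for tails;

(P2) the sampled admitted links have degree at most $K_4$, and each forms at most $2K_4u$ cells with sampled admitted links of the other kind;

(P3) these links span at least $Nu/(2K_4)$ cells, of which at most $10\vartheta Nu$ are violated.

The pair of rules from Step 3 passes with probability at least $0.8$. Indeed, (P1) is automatic, and (P2) follows from Chernoff's bound on each matching. The number of sampled cells has mean at least $Nu/K_4$ and variance $O(K_4^2u)$ times its mean. So (P3) follows from Chebyshev's and Markov's inequalities.

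**Lemma 11.** W.o.p., every passing pair of rules has subsets of its admitted links, of degree at most $K_4$, that span at least $M/(20K_4)$ cells and at most $20K_4^2\vartheta M$ violated cells. These subsets can be computed from the admitted links and the bad pairs.

*Proof.* Fix $X$, a pair of rules, and all random choices except the four samples of Step 4. We exclude $O(K_4^2)$ events of probability at most $\exp(-3H)$ each, which permits a union bound over the pairs of rules.

Consider one of the two rules, and let $q$ be its sampling rate. In the graph of bad pairs, choose a maximal subgraph of degree at most $\lceil1/q\rceil$. If it has at least $k=120H/q^2$ edges, then Lemma 3 with $b=5$ bounds the probability of (P1) by $\exp(-3H)$. So assume that it has fewer.

At most $2qk$ vertices attain the degree limit. Outside an excluded event, only $O(H)$ of them are in the samples. Delete all links at these vertices. By maximality, at most $k$ bad pairs remain among the other vertices.

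While the degree $x$ of the remaining links exceeds $K_4$, delete all links at tails and heads of degree at least $x/2$. By Lemma 9, each such tail or head supplies at least $x^2/K_4$ ordered bad pairs. Each ordered bad pair is supplied at most $2x$ times. So one pass deletes at most $4K_4k$ links, and all passes delete at most $K_4^2k$.

These deletions do not depend on the samples. The probability that the links deleted in the passes include a sampled matching of size $l$ is at most $(120K_4^2H)^l/l!$. So outside an excluded event, (P2) implies that only $O(K_4^3H)$ sampled links were deleted. They account for $O(K_4^4Hu)$ sampled cells. By (P3), at least $Nu/(3K_4)$ sampled cells remain.

Split the remaining row links and column links into at most $K_4$ matchings each. Consider a row matching and a column matching that span $c$ cells. Their links are sampled independently.

First expose the row links. Each has at most $d_1$ cells, so outside an excluded event the sampled ones have at most $2q_1^2c+O(Hd_1)$ cells. Then expose the column links, truncating each contribution at $2K_4u$ as (P2) allows. Outside another excluded event, at most $4q_1^2q_2^2c+O(K_4Hu)$ cells are sampled. Summing over the pairs of matchings shows that the remaining links span at least $M/(20K_4)$ cells.

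Finally, suppose that some pair of matchings spans at least $20\vartheta M$ violated cells. Every violated cell contains a defect. By Step 1, a row link lies in at most $4K_1\Delta d_1$ of these cells, and a column link in at most $4K_1\Delta d_2$. Lemma 3 with $b=9K_1\Delta u$ bounds the probability of (P3) by
$$\exp\Big(-\frac{20\vartheta N}{72K_1\Delta}\Big)\le\exp(-3H).\qquad\blacksquare$$

*Step 5: The stage.* Before the middle, choose the marks, public lines and samples of Steps 3 and 4. Read $G'$ on the public rows and columns. Also read every position of $G'$ whose row is in one of the four row samples and whose column is in one of the four column samples, counting the seed samples. The expected cost is at most
$$n+K|G|\Big(\frac1{d_1}+\frac1{d_2}+\frac1{\sqrt{d_1d_2}}\Big)\le Kn .$$
These answers determine which pairs of rules pass, among those whose sets $S$ have their ends in the seed samples.

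Let $Z(\pi)$ consist of the positions of $G$ in those rows that have at least $d_1/K_3$ positions of $G$ in the columns
$$\{v,\pi v:\ \text{column $v$ meets }\mathcal E(\pi)\}.$$
Then $|Z(\pi)|\le2K_3M$. It is empty unless $\mathcal E(\pi)\ne\emptyset$, an event of probability at most $w/M_0$. So $\mathbb E|Z(\pi)|\le K_2K_3w$.

For each $\pi_r$ with $\mathcal E(\pi_r)\ne\emptyset$, look for a passing pair of rules of this kind whose first rule satisfies Lemma 10(c) for the column links of $\pi_r$ from Step 2. The existence of such a pair is an event of $\pi_r$ and the transcript. It therefore has the same probability as for $\pi$, which is at least $w/(10M_0)$ by Steps 2–4.

If there is such a pair, read $G'$ on the rows and columns of its seeds. This determines all its admitted links and bad pairs. Let $F_r$ consist of the cells supplied by Lemma 11. In all other cases let $F_r$ be empty. By Step 1, these readings, made as one query, have expected cost at most
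$$n+R\cdot\frac w{M_0}\cdot O\big(HK_1\Delta(d_1+d_2)\big)\le n+K|G|\Big(\frac1{d_1}+\frac1{d_2}\Big)\le Kn .$$

It remains to check Definition 1, with $\bar K=K_4^3$. The pairs of $F_r$ lie in $Z(\pi_r)$ by Lemma 10(c), and each position is in at most $4K_4^2$ of them. Their frame has separation $\Delta/16$. We have
$$\mathbb E|F_r|\ge\frac w{10M_0}\cdot\frac M{20K_4}\ge\frac w{\bar K}.$$
W.o.p., the fraction of violated pairs in each nonempty $F_r$ is at most $400K_4^3\vartheta=400\Delta/K_4^5=o(\Delta/\log^2n)$. Hence the stage is productive. ∎
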